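\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Hel}{\operatorname{H}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE Length bounds for sequences that are\smallskip\\ self-contracted in relative entropy}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} Let $\{x_k\}$ be a sequence in $(0,\infty)^d$ such that, for every $m$, the relative entropy $\KL(x_m,x_k)$ is nonincreasing in $k\le m$. We prove that
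\[
\sum_{k\ge0}\sqrt{\KL(x_{k+1},x_k)}\ \le\ 2^{O(d^3)}\,\sqrt{\Delta},\qquad \Delta:=\sup_m \KL(x_m,x_0),
\]
however close the sequence comes to the boundary. Among the separable Bregman divergences with $\varphi''$ nonincreasing and $t^2\varphi''(t)$ nondecreasing, we characterize those that admit a bound of this form. It follows that the Blahut--Arimoto algorithm, the EM algorithm for mixture weights, and the entropic proximal-gradient method on the simplex (for convex problems, with stepsizes passing the descent test) have length bounded in terms of the dimension alone when started at the uniform distribution. For arbitrary starting points in a fixed simplex, the largest Hellinger length of such a sequence has exact order $(\log^*\Delta)^{d-1}$ as $\Delta\to\infty$. The upper bounds also apply to Sinkhorn's algorithm, observed once per sweep.

\section{Introduction}

A curve is \emph{self-contracted} if, until it reaches any given one of its points, its distance to that point never increases. The name comes from~\cite{DLS}, and the basic example is the gradient flow of a convex function. Following an idea of Manselli and Pucci~\cite{MP}, it was proved in~\cite{DDDL} (and in~\cite{LMV} for continuous curves) that the ratio of length to diameter of such a curve in $\R^d$ is bounded by a function of $d$.\smallskip

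B\"ohm and Daniilidis~\cite{BD} showed that this theory governs the proximal-gradient method, alternating projections and averaged projections; see also~\cite{GBR} for gradient descent. These methods therefore obey a length estimate in which the functions, the sets and the admissible stepsizes play no role.\smallskip

Many widely used algorithms are not Euclidean, however. Sinkhorn scaling, the EM algorithm, the Blahut--Arimoto algorithm and entropic mirror descent are built on the relative entropy. Their classical analysis~\cite{Arimoto,CT,ChT,BBT} gives convergence through Fej\'er monotonicity, which does not control the length. Finite length for Bregman methods is known under a \L ojasiewicz-type inequality when the gradient of the kernel is Lipschitz on bounded sets~\cite{BSTV}. This excludes the entropy, and the resulting bound depends on the objective. For general kernels even convergence can fail~\cite{BP}. The difficulty lies at the boundary of the domain, which is where the iterates go whenever the solution has a zero coordinate.\smallskip

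Our purpose is to prove the universal length bound in entropic geometry (Theorem~\ref{thm:main}). We work with a class of separable kernels that runs from the Euclidean one to Burg's entropy, and we determine exactly which members of the class have the bound. The Shannon entropy and the Tsallis entropies of order $0<\beta\le2$ do, while Burg's entropy does not. On the simplex we also find the sharp dependence of the Hellinger length on the initial divergence (Theorem~\ref{thm:logstar}). It cannot be removed, but it is only a power of the iterated logarithm. Section~\ref{sec:algorithms} applies these results to the algorithms above. The one-step inequalities used there are classical; the length bounds are, to our knowledge, new.\smallskip

The proof does not use mean width. From a very long sequence we extract chords at $2d+1$ nested scales and show that $d+1$ of them must be linearly independent. The obstacle is that a tiny coordinate can make enormous logarithmic moves at almost no cost, and so cancel the contribution of the other coordinates. We exclude such cancellations by comparing each piece of the sequence with a later piece having the same sign patterns.\smallskip

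Rectifiability of bounded self-contracted curves is also known in Riemannian manifolds~\cite{DDDR}, in finite-dimensional normed spaces~\cite{ST} and in several classes of singular spaces~\cite{Ohta,Zolotov,LOZ}. There are versions for relaxed notions as well~\cite{DDD,DT}. The strategy of extracting a forbidden finite configuration from a long curve is due to Zolotov~\cite{Zolotov} and is the closest precedent for ours. All of these results concern metrics. They do not apply to $\sqrt{\KL}$, which violates both symmetry and the triangle inequality by unbounded factors.

\section{Preliminaries}

We write $U=(0,\infty)^d$, and $\Sigma_d$ for the set of probability vectors in $U$. Coordinates carry upper indices, and scalar functions act on vectors coordinatewise.

\begin{definition}[admissible kernel]
A function $\varphi\in C^2(0,\infty)$ is \emph{admissible} if $w:=\varphi''$ is positive and nonincreasing and $t^2w(t)$ is nondecreasing. Its Bregman divergence on $U$ is $D(z,x)=\sum_i\kappa(z^i,x^i)$, where
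\[
\kappa(c,a)=\varphi(c)-\varphi(a)-\varphi'(a)(c-a)=\int_a^c(c-t)\,w(t)\,dt .
\]
\end{definition}

The model examples are $w(t)=t^{\beta-2}$ with $0\le\beta\le2$. The value $\beta=2$ is the Euclidean case, $\beta=0$ is Burg's entropy, and $\beta=1$ gives the relative entropy
\[
\KL(z,x)=\sum_i\Big(z^i\log\frac{z^i}{x^i}-z^i+x^i\Big).
\]
We shall often use the identity
\begin{equation}\label{eq:three}
\kappa(c,a)-\kappa(c,b)=\int_a^b(c-t)\,w(t)\,dt=(c-a)\big(\varphi'(b)-\varphi'(a)\big)-\kappa(a,b).
\end{equation}

\begin{definition}[self-contracted sequence]
A finite or infinite sequence $\{x_k\}_{k\ge0}$ in $U$ is \emph{$D$-self-contracted} if
\[
D(x_m,x_l)\le D(x_m,x_k)\qquad\text{whenever }k\le l\le m .
\]
Its \emph{length} and its \emph{initial divergence} are
\[
\ell=\sum_{k\ge0}\sqrt{D(x_{k+1},x_k)},\qquad \Delta=\sup_m D(x_m,x_0).
\]
\end{definition}

It suffices to check the defining inequality for $l=k+1$. For $D=\KL$, the length $\ell$ controls the usual notions of length. Indeed, the Hellinger distance $\Hel(x,y)=\|\sqrt x-\sqrt y\|_2$ satisfies $\Hel^2\le\KL$. On $\Sigma_d$ we have $\|x-y\|_1\le2\Hel(x,y)\le2\sqrt2$, and the Fisher--Rao distance lies between $2\Hel$ and $\pi\Hel$. Moreover, every sequence in $\Sigma_d$ satisfies
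\begin{equation}\label{eq:Delta}
\sup_m\KL(x_m,x_0)\le\log\frac1{\min_i x_0^i}.
\end{equation}

\section{A universal bound for the length}

\begin{theorem}[Main result]\label{thm:main}
For an admissible kernel the following are equivalent.
\begin{enumerate}[(i)]
\item There is an integer $A\ge1$ such that $\int_0^t s\,w(s)\,ds\le A\,t^2w(t)$ for all $t>0$.
\item For every $d$ there is a constant $C$ such that every $D$-self-contracted sequence in $(0,\infty)^d$ satisfies $\ell\le C\sqrt\Delta$.
\item Such a constant exists for $d=1$.
\end{enumerate}
Under (i) one can take $C=\big(6\cdot2^{d^2}(10^{12}A^2d^5)^{2d}\big)^{2d+1}$.
\end{theorem}

For $w(t)=t^{\beta-2}$, condition (i) holds exactly when $\beta>0$. For the relative entropy it holds with $A=1$, and we denote the resulting constant by $C_d=2^{O(d^3)}$. Since any finite sequence can be translated into $U$, the case $\beta=2$ recovers the Euclidean theorem, with a larger constant.

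The proof rests on three lemmata.

\subsection{Auxiliary results}

\begin{lemma}[Scalar estimates]\label{lem:scalar}
Let $\varphi$ be admissible.
\begin{enumerate}[(a)]
\item If $b$ lies between $a$ and $c$, then $\kappa(c,a)\ge\kappa(c,b)+\kappa(b,a)$.
\item If $a,b,c\in[s,2s]$, then $\kappa(a,b)\le4\kappa(b,a)$ and
\[
\big|(c-a)(\varphi'(b)-\varphi'(a))\big|\le8\sqrt{\kappa(c,a)\,\kappa(b,a)} .
\]
\item If $a\le M/2$, then $M^2w(M)\le8\min\{\kappa(a,M),\kappa(M,a)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), replacing $c$ by $b$ in the integral in~\eqref{eq:three} does not increase it. For (b), note that $w(s)/4\le w\le w(s)$ on $[s,2s]$. On this interval we therefore have $\frac18w(s)(a-b)^2\le\kappa(a,b)\le\frac12w(s)(a-b)^2$ and $|\varphi'(b)-\varphi'(a)|\le w(s)|b-a|$. In (c), both divergences are at least $\frac12w(M)(M-a)^2$.
\end{proof}

Fix a $D$-self-contracted sequence $x_0,\dots,x_N$ and put $\theta_k=\varphi'(x_k)$. A \emph{block} is a nonempty subset $B$ of $\{0,\dots,N\}$, not necessarily an interval. Its \emph{size} is
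\[
r(B)=\max_{m\in B}\sqrt{D(x_m,x_{\min B})}=\max_{k,m\in B,\ k\le m}\sqrt{D(x_m,x_k)} .
\]
The size is monotone under inclusion. We write $B\preceq B'$ if $\max B\le\min B'$. A \emph{chain} is a list of blocks $B_1\preceq\dots\preceq B_p$, and its \emph{weight} is $\sum_q r(B_q)$.

For $m\ge\max B$ set
\[
\delta_m(B)=D(x_m,x_{\min B})-D(x_m,x_{\max B})\ \ge0 .
\]
Self-contractedness gives
\begin{equation}\label{eq:drop}
|D(x_m,x_k)-D(x_m,x_l)|\le\delta_m(B)\qquad(k,l\in B).
\end{equation}
It also shows that $\delta_m$ is \emph{superadditive}: its sum over any chain of subsets of $B$ is at most $\delta_m(B)$.

The next lemma uses the labelling argument familiar from the Erd\H os--Szekeres theorem~\cite{Seidenberg}.

\begin{lemma}[Packing]\label{lem:packing}
Let $1/\eps$ be a positive integer. A chain of subsets of $B$, each of size greater than $\eps\, r(B)$, has at most $(d/\eps^2)^{2d}$ members.
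\end{lemma}
\begin{proof}
Put $r=r(B)$. In the $q$-th member $B_q$ choose an index $m$ with $D(x_m,x_{\min B_q})>\eps^2r^2$, and let $y_q=x_m$. By self-contractedness,
\[
\eps^2r^2<D(y_q,y_p)\le r^2\qquad(p<q).
\]
Colour the pair $p<q$ by a coordinate $i$ with $\kappa(y_q^i,y_p^i)>\eps^2r^2/d$, together with the sign of $y_q^i-y_p^i$. By Lemma~\ref{lem:scalar}(a), a monochromatic increasing path has fewer than $d/\eps^2$ edges. Label $q$ by the $2d$ lengths, one for each colour, of the longest monochromatic increasing paths starting at $q$. If $p<q$, the labels of $p$ and $q$ differ in the colour of this pair. The number of possible labels is at most $(d/\eps^2)^{2d}$.
\end{proof}

For each block $B$ and each coordinate $i$, fix indices $p_i,q_i\in B$ at which $k\mapsto x_k^i$ attains, respectively, its minimum and its maximum over $B$. Let $E(B)$ be the list of these $2d$ indices, counted with multiplicity, and put
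\[
M_i(B)=x_{q_i}^i,\qquad \Omega_i(B)=\theta_{q_i}^i-\theta_{p_i}^i .
\]
We call $i$ \emph{wild} in $B$ if $x_{q_i}^i>2x_{p_i}^i$, and \emph{tame} otherwise. The set of wild coordinates is $W(B)$. Whichever of $p_i,q_i$ comes first, Lemma~\ref{lem:scalar}(c) gives
\begin{equation}\label{eq:wild}
M_i(B)^2\,w(M_i(B))\le8\,r(B)^2\qquad(i\in W(B)).
\end{equation}
The \emph{type} of $B$ records the set $W(B)$ and, for all $i\ne j$, whether $x_{q_i}^j\ge x_{p_i}^j$. There are at most $2^{d^2}$ types.

\begin{lemma}[No cancellation]\label{lem:match}
Let $B\preceq B'$ have the same type, and let $a\in B'$. Then
\[
\sum_{i\in W(B)}x_a^i\,\Omega_i(B)\le2\sum_{m\in E(B')}\delta_m(B).
\]
\end{lemma}
\begin{proof}
Fix $i\in W(B)=W(B')$, and let $p,q\in B$ and $p',q'\in B'$ be the indices chosen for this coordinate. The types agree and $\varphi'$ is increasing, so all $d$ terms of the inner product $\langle x_{q'}-x_{p'},\theta_q-\theta_p\rangle$ are nonnegative. Since $i$ is wild in $B'$, the $i$-th term is at least $\frac12M_i(B')\Omega_i(B)\ge\frac12x_a^i\Omega_i(B)$. On the other hand, by~\eqref{eq:three} the inner product equals
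\[
\big[D(x_{q'},x_p)-D(x_{q'},x_q)\big]-\big[D(x_{p'},x_p)-D(x_{p'},x_q)\big],
\]
which is at most $\delta_{q'}(B)+\delta_{p'}(B)$ by~\eqref{eq:drop}. Summing over $i$ proves the lemma.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). To prove (ii) it suffices to consider finite sequences. Set
\[
J=2d+1,\qquad \eps=\frac1{10^6Ad^2},\qquad P=(d/\eps^2)^{2d},\qquad Q=5P .
\]

\emph{Step 1: a hierarchy of blocks.} Let $\mathcal F_0$ be the chain of all blocks $\{k,k+1\}$ of positive size. Its weight is $\ell$.

Given the chain $\mathcal F_h$, scan it from right to left and collect its members into consecutive groups. A group is closed as soon as its weight is at least $Q\,r(B)$, where $B$ is the union of its members. We call these members the \emph{children} of $B$. The child added last has size at most $r(B)$, so the weight of a closed group lies in $[Q\,r(B),(Q+1)r(B)]$. At the left end there may remain one unclosed group, whose weight is at most $Q\sqrt\Delta$.

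The unions of the closed groups form a chain. Split it according to type, and let $\mathcal F_{h+1}$ be a class of largest weight (the empty chain if no group was closed). The weights $\Lambda_h$ of the chains $\mathcal F_h$ satisfy $\Lambda_h\le2^{d^2}(Q+1)\Lambda_{h+1}+Q\sqrt\Delta$, and hence
\[
\Lambda_h+\sqrt\Delta\le 6\cdot2^{d^2}P\,\big(\Lambda_{h+1}+\sqrt\Delta\big).
\]
The asserted bound follows if $\mathcal F_J$ is empty. We suppose that there is a block $B_0\in\mathcal F_J$ and derive a contradiction.\smallskip

\emph{Step 2: anchors.} Let $B\in\mathcal F_h$ with $h\ge1$. Take the shortest final segment of its children that has weight at least $Q\,r(B)/2$. Call its members \emph{late} and the other children \emph{early}. The late children have weight at most $(Q/2+1)r(B)$, so the early ones have weight at least $(Q/2-1)r(B)>0$.

In particular, the group was still open when it consisted of the late children only. Their union therefore has size greater than $r(B)/2$. By self-contractedness, some late child contains an index $a(B)$, the \emph{anchor} of $B$, such that
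\begin{equation}\label{eq:anchor}
\tfrac14r(B)^2\le D(x_{a(B)},x_k)\le r(B)^2\qquad\text{for every $k$ in an early child.}
\end{equation}
Call a child \emph{small} if its size is at most $\eps\,r(B)$. By Lemma~\ref{lem:packing}, at most $P$ children are not small. Hence the small early children have weight at least
\begin{equation}\label{eq:heavy}
(Q/2-1-P)\,r(B)\ge P\,r(B).
\end{equation}

\emph{Step 3: descent.} We choose $B_0\supset B_1\supset\dots\supset B_J$, with $B_{n+1}$ a small early child of $B_n$. Thus $B_n\in\mathcal F_{J-n}$. Write $r_n=r(B_n)>0$ and, for $n<J$, $a_n=a(B_n)$.

Once $B_j$ has been chosen, with $j<J$, fix for each $j<n<J$ a block $B_{j,n}\in\mathcal F_{J-n}$ that contains $a_j$ and is contained in a late child of $B_j$. This is possible because each block is the union of its children. For subsets $S$ of the union of the early children of $B_j$, define
\[
\mu_j(S)=\delta_{a_j}(S)+\sum_{j<n<J}\ \sum_{m\in E(B_{j,n})}\delta_m(S).
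\]
This function is superadditive and has at most $1+4d^2$ terms. All the indices involved lie in $B_j$, so its sum over the early children of $B_j$ is at most $(1+4d^2)r_j^2$.

Put $\nu_0=0$ and $\nu_{n+1}=\eps^{-1}(\nu_n+\mu_n/r_n)$. We maintain the inequality $\nu_n(B_n)\le r_n$. If it holds for some $n<J$, then by superadditivity the sum of $\nu_{n+1}$ over the early children of $B_n$ is at most
\[
\eps^{-1}(2+4d^2)\,r_n\le P\,r_n .
\]
By~\eqref{eq:heavy}, some small early child $B_{n+1}$ satisfies $\nu_{n+1}(B_{n+1})\le r(B_{n+1})$. This completes the construction, and gives
\begin{equation}\label{eq:decay}
r_n\le\eps^{n-j}r_j,\qquad \mu_j(B_n)\le\eps^{n-j}r_jr_n\qquad(j<n).
\end{equation}

Choose any $b\in B_J$, and put $x=x_b$, $z_n=x_{a_n}$ and $W_n=W(B_n)$ for $0\le n<J$. By~\eqref{eq:anchor},
\begin{equation}\label{eq:diag}
\tfrac14r_n^2\le D(z_n,x)\le r_n^2 .
\end{equation}
Let $j<n<J$. The indices $b$ and $a_n$ both belong to $B_n$. Moreover $B_n\preceq B_{j,n}$, and these two blocks have the same type because both belong to $\mathcal F_{J-n}$. Thus~\eqref{eq:drop}, Lemma~\ref{lem:match} and~\eqref{eq:decay} yield
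\begin{align}
|D(z_j,x)-D(z_j,z_n)|&\le\eps^{n-j}r_jr_n,\label{eq:flat}\\
\sum_{i\in W_n}z_j^i\,\Omega_i(B_n)&\le2\eps^{n-j}r_jr_n.\label{eq:hidden}
\end{align}
Finally, hypothesis (i) and~\eqref{eq:wild} give
\begin{equation}\label{eq:mass}
\int_0^{M_i(B_n)}t\,w(t)\,dt\le8A\,r_n^2\qquad(i\in W_n).
\end{equation}

\emph{Step 4: wild coordinates matter at few levels.} Say that the level $n\in\{0,\dots,J-1\}$ is \emph{exceptional for $i$} if
\[
i\in W_n\quad\text{and}\quad\kappa(z_n^i,x^i)\ge\frac{r_n^2}{8d}.
\]
We claim that each coordinate has at most one exceptional level. Let $n$ be exceptional for $i$, let $j<n$, and abbreviate $M=M_i(B_n)$, $\Omega=\Omega_i(B_n)$, $z=z_j^i$. We have
\[
\frac{r_n^2}{8d}\le\kappa(z_n^i,x^i)\le(z_n^i-x^i)\big(\varphi'(z_n^i)-\varphi'(x^i)\big)\le M\Omega,
\]
while $z\Omega\le2\eps r_jr_n$ by~\eqref{eq:hidden}. Therefore $z/M\le16d\eps\,r_j/r_n$.

If $z\le x^i$, then~\eqref{eq:mass} gives $\kappa(z,x^i)\le8Ar_n^2\le8A\eps^2r_j^2$. If $z>x^i$, split the integral defining $\kappa(z,x^i)$ at $M$, and use the monotonicity of $w$ and~\eqref{eq:wild}:
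\[
\kappa(z,x^i)\le z\Omega+\tfrac12w(M)z^2\le2\eps r_jr_n+4r_n^2(z/M)^2\le1026\,d^2\eps^2r_j^2 .
\]
In both cases $\kappa(z,x^i)<r_j^2/(8d)$, so $j$ is not exceptional for $i$. This proves the claim. Since $J=2d+1$, there is a set $G$ of $d+1$ levels that are not exceptional for any coordinate.\smallskip

\emph{Step 5: too many independent vectors.} For $n\in G$ define $u_n,v_n\in\R^d$ by
\[
u_n=\frac{z_n-x}{r_n},\qquad
v_n^i=\begin{cases}\big(\varphi'(z_n^i)-\varphi'(x^i)\big)/r_n,&i\notin W_n,\\ 0,&i\in W_n.\end{cases}
\]
We estimate $\langle u_j,v_n\rangle$ for $j,n\in G$. On the diagonal, \eqref{eq:diag} and the definition of $G$ give
\[
\langle u_n,v_n\rangle\ge r_n^{-2}\sum_{i\notin W_n}\kappa(z_n^i,x^i)\ge\tfrac14-\tfrac18=\tfrac18 .
\]
If $j>n$, the indices $b,a_n,a_j$ all lie in $B_n$, so Lemma~\ref{lem:scalar}(b) applies to each coordinate that is tame in $B_n$. By the Cauchy--Schwarz inequality,
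\[
|\langle u_j,v_n\rangle|\le\frac{8\sqrt{D(z_j,x)D(z_n,x)}}{r_jr_n}\le8 .
\]
If $j<n$, identity~\eqref{eq:three} gives
\[
r_jr_n\langle u_j,v_n\rangle=D(z_j,x)-D(z_j,z_n)+\sum_{i\notin W_n}\kappa(x^i,z_n^i)-\sum_{i\in W_n}\int_{x^i}^{z_n^i}(z_j^i-t)\,w(t)\,dt .
\]
The first sum is at most $4r_n^2$, by Lemma~\ref{lem:scalar}(b). The second has absolute value at most $2\eps^{n-j}r_jr_n+8Ad\,r_n^2$, by~\eqref{eq:hidden} and~\eqref{eq:mass}. Together with~\eqref{eq:flat} and~\eqref{eq:decay}, this shows that
\[
|\langle u_j,v_n\rangle|\le(7+8Ad)\,\eps^{n-j}\le15Ad\,\eps^{n-j}.
\]

Consider the matrix $\big(200^{\,n-j}\langle u_j,v_n\rangle\big)_{j,n\in G}$. Its diagonal entries are at least $1/8$. In each row, the absolute values of the other entries sum to at most
\[
\frac8{199}+15Ad\,\frac{200\eps}{1-200\eps}<\frac18 .
\]
Being strictly diagonally dominant, the matrix has rank $d+1$. But its entries are the inner products of the vectors $200^{-j}u_j$ and $200^nv_n$ of $\R^d$, so its rank is at most $d$. This contradiction proves (ii).\medskip

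The implication (ii)$\Rightarrow$(iii) is trivial. Assume (iii) with constant $C$, put $\omega(t)=t^2w(t)$, and fix an integer $N>16C^2$. For $t>0$, the sequence $x_k=2^{-k}t$, $0\le k\le N$, is monotone and hence self-contracted. Lemma~\ref{lem:scalar}(c) and the monotonicity of $\omega$ give
\[
\ell^2\ge\tfrac18N^2\,\omega(2^{-N}t),\qquad \Delta\le\int_{2^{-N}t}^t\omega(s)\,\frac{ds}s\le N\omega(t).
\]
It follows that $\omega(2^{-N}t)\le\omega(t)/2$ for all $t$. Summing over the intervals $[2^{-(j+1)N}t,2^{-jN}t]$, $j\ge0$, we obtain (i) with $A=2N$.
\end{proof}

\subsection{Limits of the estimate}

\begin{remark}[the supremum in $\Delta$]
One cannot replace $\Delta$ by the divergence of the last point from the first. For small $\tau>0$, the points $x_0=(\tau,1)$, $x_1=(\frac1{10},3)$, $x_2=(\tau,3)$ form a $\KL$-self-contracted sequence. As $\tau\to0$, $\KL(x_2,x_0)$ is constant while $\KL(x_1,x_0)\to\infty$.
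\end{remark}

\begin{remark}[the dimension]\label{rem:dim}
The best constant for $\KL$ grows at least exponentially in $d$. By~\cite{ABCGL}, for some $c>1$ there are finite sequences $\{y_k\}$ of successive Euclidean projections onto nested convex sets whose length is $\Omega(c^d)$ times the distance from $y_0$ to the last set. That distance is at least $\frac12\max_m\|y_m-y_0\|$. Once repetitions are deleted, these sequences satisfy the Euclidean self-contraction inequalities strictly. Since $\KL(\mathbf 1+\tau y,\mathbf 1+\tau y')=\frac{\tau^2}2\|y-y'\|^2+O(\tau^3)$, the sequence $\{\mathbf 1+\tau y_k\}$ proves the claim for small $\tau$.
\end{remark}

\begin{remark}[separability]
The estimate fails for the quantum relative entropy $D(Z,X)=\operatorname{tr}Z(\log Z-\log X)$ of $2\times2$ density matrices. Fix $N$. For $0\le k\le N$ put $c_k=2-k/N$, $\gamma_k=\tau^{k+1}$, $s_k=2c_k/\gamma_k^2$ and
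\[
X_k=\frac1{2\cosh s_k}\exp\left(s_k\begin{pmatrix}\cos\gamma_k&\sin\gamma_k\\ \sin\gamma_k&-\cos\gamma_k\end{pmatrix}\right).
\]
For $k<m$ we have, as $\tau\to0$,
\[
D(X_m,X_k)=\operatorname{tr}X_m\log X_m+\log(2\cosh s_k)-s_k\tanh(s_m)\cos(\gamma_k-\gamma_m)\longrightarrow c_k .
\]
For small $\tau$ the sequence is thus self-contracted, with $\Delta\le3$ and $\ell\ge N$.
\end{remark}

\section{A priori estimates on the simplex}

When $x_0$ is close to the boundary of $\Sigma_d$, the quantity $\Delta$ can be huge although the Hellinger diameter is bounded. In this regime the Hellinger length is much smaller than $\sqrt\Delta$. Define $\tow(0)=1$, $\tow(n+1)=e^{\tow(n)}$ and $\log^*t=\min\{n\ge0:t\le\tow(n)\}$.

\begin{theorem}[Dependence on the starting point]\label{thm:logstar}
Let $d\ge2$ and $C_d'=d^2(C_d\sqrt d+\sqrt2)$.
\begin{enumerate}[(i)]
\item Every $\KL$-self-contracted sequence in $\Sigma_d$ satisfies
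\[
\sum_k\Hel(x_{k+1},x_k)\le C_d'\,\big(1+\log^*(1+\Delta)\big)^{d-1}.
\]
\item There is $c_d>0$ such that, for all large $t$, some $\KL$-self-contracted sequence in $\Sigma_d$ with $\Delta\le t$ has Hellinger length at least $c_d(\log^*t)^{d-1}$.
\item With the exponent $d-2$ in place of $d-1$, the sequence in (ii) can be taken to be a run of the entropic proximal-point algorithm
\[
x_{k+1}=\argmin_{z\in\Sigma_d}\big\{g(z)+\alpha_k^{-1}\KL(z,x_k)\big\},
\]
for a polyhedral convex function $g$ and suitable stepsizes $\alpha_k>0$.
\end{enumerate}
\end{theorem}

For the lower bounds we show that one extra coordinate allows a sequence to be repeated many times. We also keep track of the property
\begin{equation}\label{eq:P}
\langle\log x_{k+1}-\log x_k,\ x_m-x_{k+1}\rangle>0\qquad(m>k+1).
\end{equation}
The left-hand side equals $\KL(x_m,x_k)-\KL(x_m,x_{k+1})-\KL(x_{k+1},x_k)$. Thus~\eqref{eq:P} for a pair $(k,m)$ implies $\KL(x_m,x_{k+1})\le\KL(x_m,x_k)$.

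\begin{lemma}[Repetition]\label{lem:lift}
Let $y_0,\dots,y_{N-1}\in\Sigma_{d-1}$ be $\KL$-self-contracted, with all coordinates at least $e^{-R}$, where $R\ge N$. Extend the sequence periodically and let $n\ge1$. There are numbers $0<\sigma_0<\dots<\sigma_{nN-1}\le\frac12$, with $\log^*(1/\sigma_0)\le2n+\log^*(6R^2)$, such that
\[
x_k=\big((1-\sigma_k)y_k,\ \sigma_k\big),\qquad0\le k<nN,
\]
is $\KL$-self-contracted. If $y_0,\dots,y_{N-1}$ satisfies~\eqref{eq:P}, then so does $\{x_k\}$.
\end{lemma}
\begin{proof}
Put $\sigma_{nN}=1/(6R^2)$ and, going backwards,
\[
\sigma_k=\sigma_{k+1}\exp\big(-6R/\sigma_{(c+1)N}\big)\qquad\text{for }cN\le k<(c+1)N .
\]
If $u=1/\sigma_{(c+1)N}$, then $u\ge6R^2\ge6$ and $1/\sigma_{cN}=u\,e^{6RNu}\le u\,e^{u^2}\le e^{e^u}$. This gives the bound on $\sigma_0$.

Let $cN\le k<(c+1)N$ and $m>k+1$. The left-hand side of~\eqref{eq:P} equals
\[
(\sigma_m-\sigma_{k+1})\big(\lambda_k-\KL(y_{k+1},y_k)\big)+(1-\sigma_m)\langle\log y_{k+1}-\log y_k,\ y_m-y_{k+1}\rangle,
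\]
where
\[
\lambda_k=\log\frac{\sigma_{k+1}(1-\sigma_k)}{\sigma_k(1-\sigma_{k+1})}\ge\frac{6R}{\sigma_{(c+1)N}} .
\]
We have $\KL(y_{k+1},y_k)\le R$, so the first term is positive. The second term is at least $-2R$.

If $m\ge(c+1)N$, then $\sigma_m-\sigma_{k+1}\ge\sigma_m/2\ge\sigma_{(c+1)N}/2$. The first term then exceeds $2R$, and~\eqref{eq:P} holds for $(k,m)$.

If $m<(c+1)N$, the indices $k,k+1,m$ lie in one period. The formula shows that~\eqref{eq:P} is inherited from $\{y_k\}$. Self-contractedness is inherited through the chain rule
\[
\KL(x_m,x_k)=\KL\big((\sigma_m,1-\sigma_m),(\sigma_k,1-\sigma_k)\big)+(1-\sigma_m)\KL(y_m,y_k),
\]
since $\{\sigma_k\}$ is monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logstar}]
(i) We may assume that the sequence is finite. Let $k_0=0$, and let $k_{q+1}$ be the first index $m>k_q$ with $\KL(x_m,x_{k_q})>d$, as long as there is one. By Theorem~\ref{thm:main}, the part of the sequence from $k_q$ to $k_{q+1}$, or to the end, has Hellinger length at most $C_d\sqrt d+\sqrt2$. It remains to count the points $y_q=x_{k_q}$.

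For $p<q$ we have $d<\KL(y_q,y_p)\le\Delta$. Colour this pair by a coordinate $i$ with $y_q^i\log(y_q^i/y_p^i)>1$. Let $\xi_0<\dots<\xi_s$ be the values of coordinate $i$ along an increasing path of colour $i$, and put $b_j=\xi_s/\xi_j$. Then
\[
\log b_j\ge\log\frac{\xi_{j+1}}{\xi_j}>\frac1{\xi_{j+1}}=\frac{b_{j+1}}{\xi_s}\ge b_{j+1}\qquad(j<s),
\]
so $b_j\ge\tow(s-j)$. If $s\ge1$, it follows that
\[
\tow(s-1)\le b_1<\xi_s\log b_0\le1+\Delta .
\]
Hence $s\le n:=\log^*(1+\Delta)$. If in addition $\xi_0\ge1/d$, then $s+1\le\tow(s)\le b_0\le d$.

Label each $q$ by the $d$ lengths of the longest monochromatic increasing paths starting there. As in Lemma~\ref{lem:packing}, the labels are distinct. Each $y_q$ has a coordinate that is at least $1/d$, so there are at most $d^2(n+1)^{d-1}$ labels.\smallskip

(ii) Fix $n\ge1$, and put $\eta_{2n-1}=1/4$ and $\eta_k=\exp(-\eta_{k+1}^{-2})$ for $0\le k<2n-1$. Let $y_k=(\eta_k,1-\eta_k)$ for even $k$ and $y_k=(1-\eta_k,\eta_k)$ for odd $k$. For $m>k$ and $u=1/\eta_{k+1}\ge4$, both coordinates of $y_m$ are at least $1/u$. Therefore
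\[
\KL(y_m,y_k)-\KL(y_m,y_{k+1})=\langle y_m,\log y_{k+1}-\log y_k\rangle\ge\frac{u^2-1}u-\log u>0 .
\]
This sequence satisfies the hypotheses of Lemma~\ref{lem:lift} with $\log^*R=O(n)$. Apply the lemma $d-2$ times. Each application multiplies the number of points by $n$ and increases the required value of $\log^*R$ by $O(n)$.

We obtain $2n^{d-1}$ points in $\Sigma_d$, and $\log^*\Delta=O_d(n)$ by~\eqref{eq:Delta}. The differences $x_k^1-x_k^2$ alternate in sign and have absolute value at least $2^{-d}$, so every step has Hellinger length at least $2^{-d}$. Taking $n$ to be a small multiple of $\log^*t$ proves (ii).\smallskip

(iii) Start instead from the two points $(\frac14,\frac34)$ and $(\frac34,\frac14)$, for which~\eqref{eq:P} is vacuous. The same procedure gives $2n^{d-2}$ points with the same bounds, and they satisfy~\eqref{eq:P}. Define affine functions
\[
g_k(z)=e_k-\alpha_k^{-1}\langle\log x_{k+1}-\log x_k,\ z-x_{k+1}\rangle
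\]
by backward induction on $k$. First choose $e_k\ge g_j(x_{k+1})$ for all $j>k$. Then, using~\eqref{eq:P}, choose $\alpha_k>0$ so small that $g_k(x_{j+1})\le e_j$ for all $j>k$. The function $g=\max_kg_k$ agrees with $g_k$ at $x_{k+1}$. Hence $\alpha_k^{-1}(\log x_k-\log x_{k+1})\in\partial g(x_{k+1})$, so $x_{k+1}$ solves the proximal subproblem.
\end{proof}

\section{Entropic algorithms generate self-contracted iterates}\label{sec:algorithms}

\subsection{Bregman proximal-gradient}

Consider the minimization of $F=f+g$, where $f:U\to\R$ is convex and differentiable and $g:U\to\R\cup\{+\infty\}$ is proper and convex. Let $D$ be the divergence of an admissible kernel.

\begin{algo}[Bregman proximal-gradient]\label{alg:bpg}
For $x_0\in U$, iterate
\[
x_{k+1}=\argmin_{z\in U}\big\{g(z)+\langle\nabla f(x_k),z\rangle+\alpha_k^{-1}D(z,x_k)\big\}.
\]
We assume that the minimizers exist and that the stepsizes $\alpha_k>0$ pass the descent test
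\begin{equation}\label{eq:test}
f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),x_{k+1}-x_k\rangle+\alpha_k^{-1}D(x_{k+1},x_k).
\end{equation}
\end{algo}

The test holds if $L\sum_i\varphi(x^i)-f(x)$ is convex and $\alpha_k\le1/L$~\cite{BBT}. It is also the acceptance rule of backtracking, and it holds for all stepsizes when $f=0$. Mirror descent is the case where $g$ is an indicator function.

\begin{proposition}\label{prop:bpg}
Algorithm~\ref{alg:bpg} produces a $D$-self-contracted sequence.
\end{proposition}
\begin{proof}
We follow the Euclidean argument of~\cite{BD}, using the three-point inequality of~\cite{ChT}. Let $\Phi$ be the function minimized at step $k$. The difference $\Phi-\alpha_k^{-1}D(\cdot,x_{k+1})$ is convex, and the gradient of $D(\cdot,x_{k+1})$ vanishes at $x_{k+1}$. So $x_{k+1}$ minimizes this difference too, that is,
\[
\Phi(x_{k+1})+\alpha_k^{-1}D(z,x_{k+1})\le\Phi(z)\qquad(z\in U).
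\]
With~\eqref{eq:test} and the convexity of $f$, this gives
\[
F(x_{k+1})+\alpha_k^{-1}D(z,x_{k+1})\le F(z)+\alpha_k^{-1}D(z,x_k).
\]
The choice $z=x_k$ shows that $F(x_k)$ is nonincreasing; it is finite for $k\ge1$. The choice $z=x_m$ with $m>k$ then gives $D(x_m,x_{k+1})\le D(x_m,x_k)$.
\end{proof}

\subsection{Channel capacity and mixture weights}

\begin{algo}[Blahut--Arimoto~\cite{Arimoto,Blahut}]\label{alg:ba}
Let $K$ be a row-stochastic matrix with rows $K_1,\dots,K_d$ and no zero column. For $x_0\in\Sigma_d$, define $x_{k+1}\in\Sigma_d$ by
\[
x_{k+1}^i\ \propto\ x_k^i\exp\big(\KL(K_i,K^\top x_k)\big),\qquad\text{where }0\log0=0 .
\]
\end{algo}

\begin{algo}[EM for mixture weights]\label{alg:em}
Let $K$ be a nonnegative $n\times d$ matrix with no zero row or column, and let $\nu\in\Sigma_n$. For $x_0\in\Sigma_d$, put $x_{k+1}=Tx_k$, where
\[
(Tx)^i=x^i\sum_s\nu^s\frac{K_{si}}{(Kx)^s}.
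\]
\end{algo}

The second scheme is also Cover's portfolio algorithm~\cite{Cover} and, after normalization, the Richardson--Lucy iteration.

\begin{proposition}
Algorithms~\ref{alg:ba} and~\ref{alg:em} produce $\KL$-self-contracted sequences.
\end{proposition}
\begin{proof}
As is well known, Algorithm~\ref{alg:ba} is Algorithm~\ref{alg:bpg} with $D=\KL$, $\alpha_k=1$, $g$ the indicator of $\Sigma_d$, and
\[
f(x)=\sum_s(K^\top x)^s\log(K^\top x)^s-\sum_{i,s}x^iK_{is}\log K_{is}.
\]
Here~\eqref{eq:test} is the data-processing inequality $\KL(K^\top z,K^\top x)\le\KL(z,x)$.

For Algorithm~\ref{alg:em} we use the Jensen estimates behind the convergence proofs of~\cite{Cover,CT}. Put $F(x)=-\sum_s\nu^s\log(Kx)^s$. For $z\in\Sigma_d$, the array $\pi_{si}=\nu^sK_{si}z^i/(Kz)^s$ has row sums $\nu$ and column sums $Tz$. Jensen's inequality along its rows gives $F(z)-F(Tz)\ge\KL(Tz,z)\ge0$. Along its columns it gives, for $x\in\Sigma_d$,
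\begin{align*}
F(x)-F(z)=\sum_{s,i}\pi_{si}\log\frac{(Kz)^s}{(Kx)^s}
&\le\sum_i(Tz)^i\log\frac{z^i\,(Tx)^i}{(Tz)^i\,x^i}\\
&\le\KL(Tz,x)-\KL(Tz,Tx).
\end{align*}
Take $x=x_k$ and $z=x_{m-1}$ with $m>k$. The left-hand side is nonnegative, which proves the assertion.
\end{proof}

Theorem~\ref{thm:main} and~\eqref{eq:Delta} now give the following.

\begin{corollary}[Universal length bound]
Consider Algorithm~\ref{alg:ba}, Algorithm~\ref{alg:em}, or Algorithm~\ref{alg:bpg} with $D=\KL$ and $\operatorname{dom}g\subset\Sigma_d$. From every $x_0\in\Sigma_d$ the iterates have finite length. If $x_0$ is the uniform distribution, then
\[
\sum_{k\ge0}\|x_{k+1}-x_k\|_1\le2\sum_{k\ge0}\sqrt{\KL(x_{k+1},x_k)}\le2C_d\sqrt{\log d}.
\]
\end{corollary}

The bound does not involve the objective, the stepsizes, the entries of $K$, the size of the output alphabet or the number of observations.

\subsection{Alternating projections and Sinkhorn scaling}

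The entropic counterpart of alternating projections is the following scheme.

\begin{algo}[Alternating minimization~\cite{CT}]\label{alg:am}
Let $\mathcal P,\mathcal Q\subset U$ be convex and $p_0\in\mathcal P$. Assuming that the minimizers exist, iterate
\[
q_k=\argmin_{q\in\mathcal Q}\KL(p_k,q),\qquad p_{k+1}=\argmin_{p\in\mathcal P}\KL(p,q_k).
\]
\end{algo}

\begin{proposition}\label{prop:am}
The sequence $\{p_k\}$ of Algorithm~\ref{alg:am} is $\KL$-self-contracted.
\end{proposition}
\begin{proof}
Let $p\in\mathcal P$ and $q\in\mathcal Q$. The two optimality conditions give the three- and four-point inequalities of~\cite{CT}:
\begin{align*}
\KL(p,q_k)-\KL(p,p_{k+1})-\KL(p_{k+1},q_k)&=\langle\log(p_{k+1}/q_k),\,p-p_{k+1}\rangle\ge0,\\
\KL(p,p_k)+\KL(p,q)-\KL(p,q_k)&=\KL(p,p_kq/q_k)+\langle\mathbf 1-p_k/q_k,\,q-q_k\rangle\ge0 .
\end{align*}
Add them with $(p,q)=(p_m,q_m)$, $m>k$. Since the objective never increases,
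\[
\KL(p_m,p_k)-\KL(p_m,p_{k+1})\ge\KL(p_{k+1},q_k)-\KL(p_m,q_m)\ge0.\qedhere
\]
\end{proof}

\begin{corollary}[Sinkhorn]
Let $K$ be a nonnegative $m\times n$ matrix with no zero row or column and with $d\ge2$ positive entries. Let $\rho$ be the ratio of its largest to its smallest positive entry, and let $\mu\in\Sigma_m$, $\nu\in\Sigma_n$. Obtain $\pi_0$ from $K$ by rescaling the columns to have sums $\nu$. Obtain $\pi_{k+1}$ from $\pi_k$ by rescaling first the rows to $\mu$ and then the columns to $\nu$. Then
\[
\sum_{k\ge0}\|\pi_{k+1}-\pi_k\|_1\le2\min\Big\{C_d\sqrt{\log(m\rho)},\ C_d'\big(1+\log^*(m\rho)\big)^{d-1}\Big\}.
\]
\end{corollary}
\begin{proof}
Work with positive arrays on the support of $K$. Let $\mathcal P$ consist of those with column sums $\nu$, and $\mathcal Q$ of those with row sums $\mu$. The two rescalings satisfy the optimality conditions of Algorithm~\ref{alg:am}, so $\{\pi_k\}$ is a $\KL$-self-contracted sequence in $\Sigma_d$. On the support we have $(\pi_0)_{ij}\ge\nu^j/(m\rho)$ and $(\pi_k)_{ij}\le\nu^j$. Hence $\Delta\le\log(m\rho)$, and Theorems~\ref{thm:main} and~\ref{thm:logstar}(i) apply.
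\end{proof}

The bound is independent of the marginals, and the scaling problem need not be feasible. In entropic optimal transport with costs in $[0,1]$ and regularization $\eta$, one has $\rho\le e^{1/\eta}$. For a fixed matrix size, the total variation of the plans is therefore $O\big((\log^*(1/\eta))^{d-1}\big)$ as $\eta\to0$.

\paragraph{General Conclusion.} The length estimates of~\cite{BD} survive the passage from Euclidean to entropic geometry, although the divergence is not a metric and degenerates at the boundary. Our constants are far too large for numerical use. The best constant for $\KL$ lies between $2^{\Omega(d)}$ (Remark~\ref{rem:dim}) and $2^{O(d^3)}$, and we do not know its order. We also do not know whether the iterated logarithm, which is necessary for the entropic proximal-point algorithm when $d\ge3$, is necessary for Sinkhorn's algorithm.

\end{document}
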